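# Near-Square-Root PHM Order Gives Maximal-Rank Client Differences for Bases with a Small Rank Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized layer based on Parameterized Hypercomplex Multiplication (PHM) combines shared $r\times r$ bases with private $n\times n$ interactions. The rank of a difference between two clients is at most $n$ times the noncommutative rank of the bases. We ask how large the order $n$ must be to reach this ceiling. The published general guarantee is linear in $r$. Define the *rank gap* $g$ as the noncommutative rank minus the largest rank in the span of the bases. We prove that order $O((\sqrt r+g)\log r\log\log r)$ suffices over the real and complex numbers. For bases with $g\le\sqrt r$, this is optimal up to the logarithmic factors. We do not determine the optimal order for larger gaps. The result also implies, with no gap assumption, that every nonzero polynomial identity of complex $n\times n$ matrices requires a noncommutative branching program with $\Omega(n^2/(\log n\log\log n)^2)$ vertices. The proof combines a Fourier uncertainty principle at prime orders with a descent that repeatedly shrinks a hypothetical counterexample.

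## 1 Introduction

A PHM layer has weight $\sum_i A_i\otimes S_i$ (Zhang et al., 2021). FedPHM turns this layer into a personalization method by communicating the bases $S_i$ and keeping the interactions $A_i$ on each client (Anonymous, 2027). Its representational argument is that a few private parameters can make two clients differ by a full-rank matrix, which a low-rank adapter cannot do (Hu et al., 2022).

That argument assumes that one basis already has full rank. Without this assumption, the answer depends on the order. For example, every $3\times3$ skew-symmetric matrix is singular, but three such bases give invertible weights at order two. This raises a design question: **how large must the private interactions be to obtain all the rank that the shared bases allow?**

This is the blow-up problem for noncommutative rank, posed as Problem 4 by Hrubeš and Wigderson (2015). Derksen and Makam (2017) proved that order $r-1$ suffices and that order about $\sqrt r$ can be necessary. A layer of width $d=nr$ has $n^3$ private parameters, so these bounds correspond to about $d^{3/2}$ and $d$ parameters.

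We show that the smaller scale is correct, up to logarithms, when scalar combinations of the bases come within $\sqrt r$ of the noncommutative rank. This regime contains the Cayley–Hamilton construction behind the lower bound.

The paper makes three contributions.

1. We prove that order $O((\sqrt r+g)\log r\log\log r)$ attains the noncommutative rank of any family of real or complex $r\times r$ bases with rank gap $g$. For $g\le\sqrt r$, the worst-case order is therefore $r^{1/2+o(1)}$.
2. We obtain a square-root dependence on depth, up to logarithms, for linear PHM stacks with tied interactions. The same argument gives a nearly quadratic size lower bound for branching programs that compute matrix identities over $\mathbb C$.
3. We prove that, at prime order $p$ and basis width at most $p^2/2$, any $\lfloor p/2\rfloor$ fixed independent linear tests on the span of the generic kernels remain independent on a single generic kernel. This is the main tool.

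## 2 Related Work

Fortin and Reutenauer (2004) characterized noncommutative rank by a Hall-type subspace formula. Ivanyos, Qiao and Subrahmanyam (2017) developed its description through Kronecker blow-ups and proved that the maximal rank at order $n$ is divisible by $n$. Derksen and Makam (2017, 2018) obtained the linear upper bound. Our lower-bound example is a three-basis version of their construction, and its idea is theirs.

The closest recent result is by Iwamasa (2026), who shows over any field that order $k$ suffices when all bases but one have rank at most $k$. His Lemma 2.5 says that a nonzero map $X\mapsto\sum_{a=1}^{\ell}Y_aXZ_a$ of rank $t$ on a division algebra of degree $n$ satisfies $t\ell\ge n^2$. We use a stronger inequality at prime degree, derived from the uncertainty principles of Tao (2005) and Meshulam (2006). Our passage to a map with finite abelian symmetry follows the fixed-point idea of Reichstein and Youssin (2000). Related questions about pointwise linear dependence of noncommutative polynomials are studied by Brešar and Klep (2013).

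A polynomial identity of $n\times n$ matrices has degree at least $2n$ (Amitsur and Levitzki, 1950). This gives a linear lower bound on its branching-program size, and we know of no published superlinear bound for general programs. Bogdanov and Wee (2005) conjectured an exponential bound. Arvind et al. (2017) proved one for the number of monomials. Our nearly quadratic bound places no restriction on degree, sparsity or the number of variables.

## 3 Shared Bases and Their Rank Profile

### 3.1 Rank at a Given Order

A *family* consists of linear maps $S_1,\dots,S_m:V\to H$ between finite-dimensional complex vector spaces. For $A\in M_n(\mathbb C)^m$, put

$$W(A)=\sum_{i=1}^m A_i\otimes S_i,\qquad \rho_n=\frac1n\max_A\operatorname{rank}W(A).$$

A PHM layer has $m=n$, but we allow any $m$. Two clients differ by $W(A_k)-W(A_j)=W(A_k-A_j)$. Thus $n\rho_n$ is the largest rank of a client difference, and $\rho_1$ is the largest rank in the span of the bases.

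### 3.2 The Ceiling Imposed by the Bases

For a subspace $U\subseteq V$, define its image and its *excess* by

$$\mathcal SU=\sum_iS_iU,\qquad e(U)=\dim\mathcal SU-\dim U.$$

Every weight sends $\mathbb C^n\otimes U$ into $\mathbb C^n\otimes\mathcal SU$. Consequently,

$$\rho_1\le\rho_n\le\rho_\infty:=\dim V+\min_{U\subseteq V}e(U),$$

where the first inequality uses scalar interactions. The number $\rho_\infty$ is the noncommutative rank. The **rank gap** is $g=\rho_\infty-\rho_1$.

A family is **Hall** if $e(U)\ge0$ for all $U$. Equivalently, $\rho_\infty=\dim V$.

## 4 Why Near-Square-Root Order Suffices for Small Gaps

This section states the results and their consequences. Appendix A contains the proofs.

### 4.1 Maximal-Rank Client Differences

For an integer $N\ge2$, let $\nu(N)$ be the least integer for which $[4N,\nu(N))$ contains

$$7N\bigl(\lceil\log_2\log_2N\rceil+1\bigr)$$

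primes. Since the $k$-th prime is $O(k\log k)$, we have $\nu(N)=O(N\log N\log\log N)$ as $N\to\infty$.

**Theorem 1 (Rank gained from the order).** *Let $N\ge2$ and $n\ge\nu(N)$. Every family with $\rho_\infty\le N^2$ satisfies*

$$\rho_n\ge\min\{\rho_\infty,\ \rho_1+N\}.$$

*In particular, $r\times r$ bases with rank gap $g$ satisfy $\rho_n=\rho_\infty$ for every $n\ge\nu(\max\{2,\lceil\sqrt r\rceil,g\})$.*

The conclusion is compatible with the spectral projection in FedPHM. For real bases, a nonzero minor of $W(A_k-A_j)$ is a nonzero real polynomial. Hence, at these orders and for any $\tau>0$, almost every pair of real interaction tuples with spectral norms at most $\tau$ gives a difference of rank $n\rho_\infty$. This difference has full rank exactly when the family is Hall.

The proof follows the kernel of a hypothetical singular Hall family as the order decreases. This produces nested subspaces. At most prime orders, the dimension must drop by more than the current excess. A small family cannot accommodate steadily increasing excesses, so the excess must often fail to increase. Each failure exposes another singular Hall family, and one of these is much smaller than the original.

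### 4.2 Comparison with the Cayley–Hamilton Obstruction

**Proposition 2 (after Derksen and Makam).** *For every $n\ge1$, there are three real $r\times r$ bases, with $r=2(n+1)^2$, such that*

$$\rho_\infty=r,\qquad \rho_1=r-n,\qquad \rho_k\le\rho_1+k-1<r\quad(1\le k\le n).$$

These bases have gap $n\le\sqrt r$. Padding with an identity block gives the intermediate sizes. Among all $r\times r$ families with gap at most $\sqrt r$, the worst-case order needed to attain $\rho_\infty$ therefore lies between

$$\Omega(\sqrt r)\qquad\text{and}\qquad O(\sqrt r\,\log r\log\log r).$$

Consider now PHM layers of large width $d=nr$ whose bases are Hall and have gap at most $\sqrt r$. For an absolute constant $C$, a private budget

$$n^3\ge C\,d\,(\log d\log\log d)^2$$

guarantees full-rank client differences. Proposition 2, padded with zero bases, shows that $n^3=(\tfrac12-o(1))d$ does not. The threshold is thus the parameter count of a rank-one adapter, up to logarithms.

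### 4.3 Depth–Order Trade-off

Consider a matrix-valued function of noncommuting variables,

$$f(x)=E\Bigl(T_0+\sum_i x_iT_i\Bigr)^{-1}F.\tag{1}$$

Here the complex matrices $T_i$ are $s\times s$, $T_0$ is invertible, and $F$ has $w$ columns. Let $\rho_k(f)$ be $1/k$ times the largest rank of an evaluation at $k\times k$ matrices.

**Corollary 3.** *If $N\ge\max\{2,w,\sqrt{s+w}\}$ is an integer and $n\ge\nu(N)$, then $\rho_n(f)=\sup_k\rho_k(f)$, and this number is an integer.*

A product of $\ell$ PHM weights with $w\times w$ bases and common interactions has the form (1), with $s=(\ell+1)w$. Such tying of interactions across layers is used in Compacter (Karimi Mahabadi et al., 2021). For arbitrary bases, this linear stack reaches its largest normalized rank at order $\sqrt{\ell w}+w$, up to logarithmic factors.

An algebraic branching program is a directed acyclic graph whose edges carry affine linear forms. It computes the sum of the ordered products along all source-to-sink paths.

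**Corollary 4.** *A nonzero noncommutative polynomial over $\mathbb C$ computed by a branching program with $s$ vertices takes an invertible value on $n\times n$ matrices for every $n\ge\nu(\lceil\sqrt{s+1}\rceil)$. Hence a program computing a nonzero polynomial identity of $M_n(\mathbb C)$ has*

$$s=\Omega\!\left(\frac{n^2}{(\log n\log\log n)^2}\right).$$

## 5 Conclusion

For shared bases with rank gap at most $\sqrt r$, the worst-case PHM order for maximal-rank client differences is $\sqrt r$ up to logarithms. The same theorem gives a nearly quadratic lower bound for branching programs computing matrix identities.

We have not proved a square-root bound for arbitrary gaps, nor the exponential Bogdanov–Wee conjecture. The gap enters through the term $\kappa_1$ in inequality (3) below. Our results concern exact rank at large orders, and make no claim about conditioning or training accuracy.

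## A Proofs

### A.1 Generic Kernels

"Generic" means in a nonempty Zariski-open set. By appending a zero basis, we may assume $m\ge2$. We use three published facts.

**(F1)** By Amitsur's theorem, the central quotients of the algebra generated by $m$ generic $n\times n$ matrices form a division algebra $D_n$ (see Derksen and Makam, 2018, Section 2.3). Its elements are rational matrix functions $y$ satisfying $y(hAh^{-1})=hy(A)h^{-1}$.

**(F2)** Every family has $\rho_k=\rho_\infty$ for some $k$ (Fortin and Reutenauer, 2004; Ivanyos et al., 2017).

**(F3)** Let $p$ be prime. If a nonzero complex function on $\mathbb Z_p^2$ has support size $t\le p$, its Fourier transform has support size at least $p(p+1-t)$ (Meshulam, 2006, Theorem 1.2).

Write $\mathcal K(A)=\ker W(A)$ and $\kappa_n=\dim V-\rho_n$. The generic kernel has dimension $n\kappa_n$, and every kernel has at least this dimension.

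Gaussian elimination over $D_n$ shows that $\rho_n$ is the rank of $W(A)$ as a matrix over $D_n$. In particular, **$\kappa_n$ is an integer**. A kernel basis over $D_n$ gives $\kappa_n$ rational maps

$$v(A):\mathbb C^n\to\mathbb C^n\otimes V,\qquad W(A)v(A)=0,\qquad v(hAh^{-1})=(h\otimes I)v(A)h^{-1},\tag{2}$$

whose images together span the generic kernel.

The **kernel span at order $n$** is the smallest fixed subspace $U\subseteq V$ with $\mathcal K(A)\subseteq\mathbb C^n\otimes U$ for every $A$ of maximal rank. On the maximal-rank locus, this containment is a closed condition. It therefore suffices to require it generically.

We write $\kappa_n(U)$ for the family restricted to a subspace $U$. Always $\kappa_n(U)\le\kappa_1(U)\le\kappa_1$. Restriction to the kernel span at order $n$ leaves the generic kernel at that order unchanged.

### A.2 Uncertainty at Prime Order

The *length* of a linear map $\Psi:M_p\to M_p$ is the least number of terms in an expression $\Psi(X)=\sum_aY_aXZ_a$.

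**Lemma 5.** *Let $p$ be prime. Let $A\mapsto\Psi_A\in\operatorname{End}(M_p)$ be a nonzero rational map on $M_p^m$ with*

$$\Psi_{hAh^{-1}}(hXh^{-1})=h\Psi_A(X)h^{-1}\qquad(h\in GL_p).$$

*If $\Psi_A$ generically has rank at most $t\le p$ and length at most $\ell$, then $\ell\ge p(p+1-t)$.*

*Proof.* Let $\zeta=e^{2\pi i/p}$. The products of powers of the cyclic shift and of $\operatorname{diag}(1,\zeta,\dots,\zeta^{p-1})$ form a basis $(P_\gamma)_{\gamma\in\mathbb Z_p^2}$ of $M_p$. It satisfies

$$P_\beta P_\gamma P_\beta^{-1}=\zeta^{\langle\beta,\gamma\rangle}P_\gamma$$

for a nondegenerate alternating form. Write $A_i=\sum_\gamma x_{i\gamma}P_\gamma$. Conjugation by the $P_\beta$ is an action of $\mathbb Z_p^2$ that multiplies each monomial in $x$ by a character.

Multiply $\Psi$ by the product of all translates of a common denominator. It becomes polynomial and remains equivariant under this finite group. Let $\Psi^0\ne0$ be the coefficient of its lexicographically largest monomial $x^\mu$.

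Length is the rank of the coefficient matrix in the basis of maps $X\mapsto P_\gamma XP_\delta^{-1}$. Both the rank and the length hypotheses thus assert that certain minors vanish identically. In a $k\times k$ minor, the coefficient of $x^{k\mu}$ is the corresponding minor for $\Psi^0$. Hence $\Psi^0$ has rank at most $t$ and length at most $\ell$.

By equivariance, $\Psi^0$ transforms by a character. The basis map indexed by $(\gamma,\delta)$ transforms by $\beta\mapsto\zeta^{\langle\beta,\gamma-\delta\rangle}$. So all terms of $\Psi^0$ have the same difference $\gamma-\delta=\gamma_0$. Multiplying the output on the left by $P_{\gamma_0}^{-1}$ preserves rank and length and gives a map

$$X\mapsto\sum_\delta\phi(\delta)P_\delta XP_\delta^{-1}.$$

Its length is $|\operatorname{supp}\phi|$. It is diagonal in the basis $(P_\gamma)$, with the Fourier coefficients of $\phi$ as eigenvalues, so its rank is $|\operatorname{supp}\widehat\phi|$. Apply (F3) to $\widehat\phi$. □

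### A.3 Independence on a Single Kernel

In this subsection, $p$ is prime, $\dim V\le p^2/2$, and $U$ is the kernel span at order $p$.

**Lemma 6.** *Fix a subspace $\Theta\subseteq U^*$ of dimension at most $p/2$. For generic $A$, no nonzero $\lambda\in\Theta$ satisfies $(I\otimes\lambda)\mathcal K(A)=0$.*

*Proof.* Restrict the family so that $V=U$, and put

$$\Gamma(A)=\{\lambda\in\Theta:(I\otimes\lambda)\mathcal K(A)=0\}.$$

Suppose that this space is generically nonzero. By (2), it is defined by linear equations with coefficients rational in $A$. In fixed coordinates on $\Theta$, its reduced echelon basis generically has fixed pivots and rational entries. Let $\lambda(A)$ be the first basis vector. Since $\Gamma$ is invariant under conjugation, so is $\lambda$.

The function $\lambda$ is not constant. Otherwise all generic kernels would lie in $\mathbb C^p\otimes\ker\lambda$, contrary to $V=U$. So for some $i$, the derivative $\dot\lambda[X]$ with respect to $A_i$ in direction $X$ is not identically zero. This derivative vanishes in all pivot coordinates. Whenever it is nonzero, it therefore lies outside $\Gamma(A)$.

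It follows that, for one of the maps $v$ in (2),

$$\Psi_A(X)=(I\otimes\dot\lambda[X])\,v(A)$$

is not identically zero. It is equivariant as required in Lemma 5. Its image lies in $\{(I\otimes\theta)v(A):\theta\in\Theta\}$, so its rank is at most $p/2$.

To bound its length, fix a generic $A$. Since $I\otimes\lambda$ kills $\ker W(A)$, there is a linear map $Y$ with $I\otimes\lambda=YW(A)$ at this point. Differentiating the identities $(I\otimes\lambda)v=0$ and $W(A)v=0$ gives

$$\Psi_A(X)=-(I\otimes\lambda)\dot v=-YW(A)\dot v=Y(X\otimes S_i)v.$$

Write $v=\sum_av_a\otimes u_a$, where $(u_a)$ is a basis of $V$ and $v_a\in M_p$. Define $Y_a\xi=Y(\xi\otimes S_iu_a)$. Then $\Psi_A(X)=\sum_aY_aXv_a$, which has length at most $\dim V\le p^2/2$. This contradicts Lemma 5. □

For a tuple $b=(b_1,\dots,b_m)$ of row vectors of length $p$, put $W(b)=\sum_ib_i\otimes S_i$. This map sends a generic kernel into $\mathcal SU$.

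**Lemma 7.** *Fix a subspace $\Omega\subseteq(\mathcal SU)^*$ of dimension $t\le p/2$. For generic $(A,b)$, no nonzero element of $\Omega$ vanishes on $W(b)\mathcal K(A)$.*

*Proof.* Let $\Lambda(A,b)$ be the subspace of $\Omega$ vanishing there, and suppose that its generic dimension is $\ell>0$. We first show that it does not depend on $b$. The argument is an elementary form of the classical degree divisibility on Severi–Brauer varieties.

Represent the Plücker coordinates of $\Lambda$ by a polynomial vector $R(A,b)$ whose entries have no common factor. This vector is unique up to a constant.

By (2), $\Lambda$ is the kernel of a matrix with $t$ columns whose entries are rational in $A$ and linear in $b$. Its minors of size $t-\ell$ give a representative of the Plücker vector. After clearing denominators in $A$, this representative is a polynomial multiple of $R$. Thus $R$ has degree at most $t-\ell<p$ in $b$.

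Since $\Lambda(hAh^{-1},bh^{-1})=\Lambda(A,b)$, uniqueness gives

$$R(hAh^{-1},bh^{-1})=\chi(h)R(A,b)$$

for a homomorphism $\chi:GL_p\to\mathbb C^\times$. It is trivial on the commutator subgroup $SL_p$. Taking $h=\zeta I$ shows that only degrees divisible by $p$ occur in $b$. Hence $R$ is independent of $b$.

For generic $A$, each $\omega\in\Lambda$ now vanishes on $W(b)\mathcal K(A)$ for generic $b$, and so for all $b$. Therefore $(I\otimes\omega S_i)\mathcal K(A)=0$ for every $i$. Apply Lemma 6 to each of the fixed spaces $\{\omega S_i|_U:\omega\in\Omega\}$. We obtain $\omega S_i|_U=0$ for all $i$. Thus $\omega=0$, a contradiction. □

### A.4 Changing the Order by One

**Lemma 8.**

*(a) If $\kappa_1\le n$, then $\kappa_{n+1}\le\kappa_n$.*

*(b) Let $p$ be prime, with $\dim V\le p^2/2$, $\kappa_1\le p/2$ and $\kappa_{p+1}=\kappa_p\ge1$. Then the kernel span $U$ at order $p$ satisfies*

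$$\dim V-\dim U\ge e(U)+1.$$

*Proof.* Fix $S_0=\sum_i\alpha_iS_i$ with $\dim\ker S_0=\kappa_1$. For generic $A$ of order $n$ and generic rows $b$, form

$$\widetilde A_i=\begin{pmatrix}A_i&0\\ b_i&\alpha_i\end{pmatrix}.$$

The kernel of $W(\widetilde A)$ consists of the pairs $(\xi,\eta)$ with $\xi\in\mathcal K(A)$ and $W(b)\xi+S_0\eta=0$. Let $\sigma$ be the rank of the map $\mathcal K(A)\to H/S_0V$ induced by $W(b)$. Counting dimensions gives

$$(n+1)\kappa_{n+1}\le\dim\mathcal K(\widetilde A)=n\kappa_n-\sigma+\kappa_1.\tag{3}$$

If $\kappa_1\le n$, the right side is smaller than $(n+1)(\kappa_n+1)$. Integrality proves (a).

For (b), take $n=p$. Inequality (3) gives $\sigma\le\kappa_1-1<\lfloor p/2\rfloor$. The map defining $\sigma$ takes values in

$$Q=\mathcal SU/(\mathcal SU\cap S_0V),$$

which does not depend on $(A,b)$. Lemma 7, applied to a subspace of $Q^*$, gives $\sigma\ge\min\{\dim Q,\lfloor p/2\rfloor\}$. Hence $\dim Q\le\kappa_1-1$, and

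$$\dim U+e(U)=\dim\mathcal SU\le\dim S_0V+\kappa_1-1=\dim V-1.\qquad\square$$

### A.5 Descent to a Smaller Obstruction

An **$(r,c)$-obstruction at order $n$** is a Hall family with $\dim V\le r$, $\kappa_1\le c$ and $\kappa_n\ge1$. The bounds $r$ and $c$ may be real numbers.

**Lemma 9.** *Let a family have $\kappa_1\le c$. Suppose that $U\subsetneq U'$, that $e(U)\le e(U')$, and that the restriction to $U'$ has kernel span $U'$ at order $k$. Then there is a $(\dim U'-\dim U,\ c+e(U))$-obstruction at order $k$.*

*Proof.* Choose $Z$ of minimum excess among the subspaces between $U$ and $U'$. Since $e(U)\le e(U')$, we can choose $Z\ne U'$. Consider the induced family

$$U'/Z\longrightarrow H/\mathcal SZ.$$

A subspace $Z'/Z$ has excess $e(Z')-e(Z)\ge0$, so this family is Hall.

The generic order-$k$ kernel on $U'$ is not contained in $\mathbb C^k\otimes Z$. Its image is a nonzero subspace of the kernel of the induced family. That family therefore has $\kappa_k\ge1$.

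Finally, choose a scalar combination $S_0$ with nullity at most $c$. The space $\{u\in U':S_0u\in\mathcal SZ\}$ has dimension at most $c+\dim\mathcal SZ$. The map induced by $S_0$ thus has nullity at most $c+e(Z)\le c+e(U)$. □

**Lemma 10.** *Suppose that an $(r,c)$-obstruction at order $n$ exists, with $r\le N^2$ and $c\le2N$. Let $\mathcal P$ be a set of $7N$ primes in $[4N,n)$. Then $r\ge5N$, and at some order in $\mathcal P$ there is an*

$$\left(\frac{r^2}{2N^2},\ c+\frac{2r}{5N}\right)\text{-obstruction}.$$

*Proof.* Put $V_{n+1}=V$. For $k=n,n-1,\dots,4N$, let $V_k$ be the order-$k$ kernel span of the restriction to $V_{k+1}$. Define

$$\mu_k=\kappa_k(V_{k+1})=\kappa_k(V_k).$$

Lemma 8(a), applied to $V_{k+1}$, gives $\mu_k\ge\mu_{k+1}$ for $k<n$. All these integers lie in $[1,2N]$, so at most $2N-1$ of the inequalities are strict.

Set $M=5N$. We can therefore choose primes $q_0>q_1>\dots>q_M$ in $\mathcal P$ with $\mu_{q_j}=\mu_{q_j+1}$. Write

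$$U_j=V_{q_j},\qquad e_j=e(U_j),\qquad \delta_j=\dim U_{j-1}-\dim U_j.$$

The Hall property gives $e_j\ge0$. Since $q_j\ge4N$, Lemma 8(b) applies to the restriction to $V_{q_j+1}$. For $j\ge1$, this space is contained in $U_{j-1}$. Hence

$$\delta_j\ge e_j+1\quad(1\le j\le M),\qquad \sum_{j=1}^M\delta_j\le r.\tag{4}$$

In particular, $r\ge M=5N$.

Put $T=\lceil2r/M\rceil\le3r/M$, and call an index $j$ *low* if $e_j<T$. By (4), at most $r/(T+1)\le M/2$ of the indices $1,\dots,M$ are not low. So there are at least $M/2$ low indices.

Split $e_0,\dots,e_M$ into maximal consecutive strictly increasing runs. Each run contains at most $T$ low indices, and a run that contains one begins with one. Thus at least $M/(2T)\ge M^2/(6r)$ runs begin at a low index.

Discard the run beginning at $0$. Since $M^2\ge25r$, there remain at least

$$\frac{M^2}{6r}-1\ge\frac{M^2}{12r}$$

low indices $j\ge1$ with $e_j\le e_{j-1}$. By (4), one of them satisfies

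$$\delta_j\le\frac{12r^2}{M^2}\le\frac{r^2}{2N^2},\qquad e_j\le T-1\le\frac{2r}{5N}.$$

Apply Lemma 9 to $U_j\subsetneq U_{j-1}$ at order $q_{j-1}$. □

### A.6 Proof of Theorem 1

We first show that there is no $(N^2,N)$-obstruction at any order $n\ge\nu(N)$. Put $J=\lceil\log_2\log_2N\rceil$. Divide $7N(J+1)$ primes from $[4N,n)$ into $J+1$ consecutive groups of size $7N$, starting with the largest primes. Define

$$r_j=2N^2\,2^{-2^j},\qquad c_j=N+\frac{2}{5N}\sum_{i<j}r_i.$$

Then $r_0=N^2$ and $r_{j+1}=r_j^2/(2N^2)$. Also $\sum_ir_i\le2N^2$, so $c_j\le2N$ for all $j$.

Suppose that an $(r_0,c_0)$-obstruction exists at order $n$. Apply Lemma 10 successively to the first $J$ groups. Each new obstruction has an order larger than every unused prime, so the next application is valid. We reach an $(r_J,c_J)$-obstruction. Applying Lemma 10 to the last group gives $r_J\ge5N$. But $2^{2^J}\ge N$ gives $r_J\le2N$, a contradiction.

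Now take any family with $\rho_\infty\le N^2$, and put $a=\min\{\rho_\infty,\rho_1+N\}$. Choose a basis of $V$ whose first $\rho_1$ vectors have independent images under some scalar combination of the $S_i$. By (F2), choose $k$ with $\rho_k=\rho_\infty$.

Viewed over $D_k$, the matrix $W(A)$ has rank $\rho_\infty$. Its first $\rho_1$ columns are independent, as a scalar specialization shows. Extend them to $a$ independent columns, and let $V'$ be the span of the corresponding basis vectors.

The restriction to $V'$ is generically injective at order $k$, so it is Hall. It has $\dim V'=a\le N^2$ and $\kappa_1(V')\le a-\rho_1\le N$. Since it is not an obstruction at order $n$, we have $\kappa_n(V')=0$. Therefore $\rho_n\ge a$. □

### A.7 Proof of Proposition 2

Introduce vector unknowns $u_{ij},w_{ij}$ for $0\le i,j\le n$, and impose

$$\begin{aligned}
A_1u_{i,j+1}&=A_3u_{ij}&&(j<n),\\
A_1w_{ij}&=A_1u_{ij}+A_2w_{i+1,j},\\
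A_1w_{0j}&=0,
\end{aligned}$$

with $w_{n+1,j}=0$. There are $r=2(n+1)^2$ unknowns and equally many equations. Their coefficients define three real $r\times r$ bases.

Generically $A_1$ is invertible. With $X=A_1^{-1}A_2$ and $Y=A_1^{-1}A_3$, elimination reduces the system to

$$\sum_{i=0}^nX^iY^ju_{i0}=0\qquad(0\le j\le n).\tag{5}$$

At order $k\le n$, the multiples $\sum_{i\le n}z_it^i$ of the characteristic polynomial of $X$ form a space of dimension $n+1-k$. For each of them and each $\xi\in\mathbb C^k$, the vectors $u_{i0}=z_i\xi$ solve (5). Hence $\kappa_k\ge n+1-k$. At order one, $X=Y=0$ leaves only the equation $u_{00}=0$. Thus $\kappa_1=n$.

At order $n+1$, choose invertible clock and shift matrices with $XY=\zeta YX$, where $\zeta$ is a primitive $(n+1)$-th root of unity. Then (5) becomes $\sum_i\zeta^{ij}X^iu_{i0}=0$ for all $j$. Fourier inversion gives $u_{i0}=0$ for all $i$. Therefore $\rho_\infty=r$. □

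### A.8 Proofs of the Corollaries

For Corollary 3, consider the bases

$$\begin{pmatrix}T_0&F\\E&0\end{pmatrix},\qquad \begin{pmatrix}T_i&0\\0&0\end{pmatrix}\quad(i\ge1).$$

The interaction of the first basis is generically invertible and can be normalized to the identity. Taking a Schur complement gives $\rho_k=s+\rho_k(f)$ at every order. Thus $\rho_1\ge s$ and $\rho_\infty\le s+w\le N^2$, and the gap is at most $w\le N$. Theorem 1 gives $\rho_n=\rho_\infty$, which proves the claim.

For Corollary 4, let $B(x)$ be the labeled adjacency matrix of the program in topological order. It is strictly triangular, and the computed polynomial $f$ is an entry of $(I-B(x))^{-1}$. This has the form (1) with $w=1$.

A nonzero noncommutative polynomial is nonzero at some matrix tuple, for instance at the left multiplication operators on the free algebra truncated above its degree. The integer $\sup_k\rho_k(f)$ therefore equals $1$. Corollary 3 gives an invertible value at every order $n\ge\nu(\lceil\sqrt{s+1}\rceil)$. An identity of $M_n(\mathbb C)$ must consequently have $n<\nu(\lceil\sqrt{s+1}\rceil)$, and the estimate for $\nu$ gives the size bound. □
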